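\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}

\def\R{\mathbf{R}}
\def\Z{\mathbf{Z}}
\def\BC{\mathcal{B}}
\def\KC{\mathcal{K}}
\def\PC{\mathcal{P}}
\def\TC{\mathcal{T}}
\def\VC{\mathcal{V}}
\def\al{\alpha}
\def\be{\beta}
\def\ga{\gamma}
\def\pa{\partial}
\def\ep{\epsilon}
\def\de{\delta}
\def\ka{\varkappa}
\newcommand{\om}{\omega}
\newcommand{\Ga}{\Gamma}
\newcommand{\De}{\Delta}
\newcommand{\La}{\Lambda}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\erf}{erf}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{The exact uniqueness horizon for fractional forward-backward systems on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find how long uniqueness persists for forward-backward systems of mean-field games with
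Caputo-Dzherbashyan derivatives of order $\be\in(0,1]$ on a closed connected Riemannian manifold.
The forward equation is in divergence form, the terminal payoff is fixed, the Hamiltonian is convex with a
bounded $\La$-Lipschitz gradient, and the additive coupling violates Lasry-Lions monotonicity by at most $L$
times the squared distance in $L_2(0,T;L_1)$. All such systems have a unique mild solution if and only if
$\La LT^{\be}\le 2/\ka_{\be}$, where $\ka_{\be}$ is the principal eigenvalue of an explicit integral operator
on $(0,1)$. The threshold is the same on every manifold. For the non-divergence form of the forward equation,
used by Kolokoltsov and Troeva, we show that no uniqueness horizon is valid for all metrics on the
three-dimensional torus.
\end{abstract}

{\bf Mathematics Subject Classification (2020)}: 35R11, 35Q89, 49N80, 58J35
\smallskip\par\noindent
{\bf Key words}: fractional forward-backward systems on manifolds, mean-field games,
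Caputo-Dzherbashyan derivative, mild solutions, non-uniqueness, sharp constants, arcsine law

\section{Introduction}

We determine the largest time horizon on which uniqueness can be guaranteed for a class of non-monotone
fractional forward-backward systems on a compact Riemannian manifold $M$. We prove uniqueness up to and
including this horizon, and we construct systems with several solutions for every longer one.

Our starting point is the paper \cite{KT} of Kolokoltsov and Troeva. Its Theorem 10.1 gives a unique solution of
a fractional forward-backward system on $M$ for $T\le T_0$. The number $T_0$ comes from a contraction argument
and involves the smoothing constants of the heat semigroup, hence the geometry of $M$. We ask how large $T_0$
can be, and whether the geometry has to enter. The answer depends on the form of the forward equation.

We mostly deal with the system in divergence form,
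\begin{equation}
\label{sys}
\left\{
\begin{aligned}
& D^{\be}_{0+*}g=\De g-\dv\big(g\,H_p(t,x,\nabla f)\big), && g(0)=Y,\\
& D^{\be}_{T-*}f=\De f+H(t,x,\nabla f)+F[g](t,x), && f(T)=Z,
\end{aligned}
\right.
\end{equation}
in which $g(t)$ remains a probability density. Here $\De$ is the Laplace-Beltrami operator, and $D^{\be}_{0+*}$,
$D^{\be}_{T-*}$ are the left and right Caputo-Dzherbashyan derivatives of order $\be\in(0,1]$, equal to
$\pa_t$ and $-\pa_t$ for $\be=1$. The Hamiltonian is convex in $p$, and $H_p$ is bounded and $\La$-Lipschitz
in $p$. The coupling is bounded, continuous and satisfies
\begin{equation}
\label{semimon}
\int_0^T\!\!\int_M (F[g_1]-F[g_2])(g_1-g_2)\,dv\,dt\le L\int_0^T\|g_1(t)-g_2(t)\|_{L_1(M)}^2\,dt .
\end{equation}
Since $F$ is a reward, $L=0$ is the Lasry-Lions monotonicity condition. Inequality \eqref{semimon} holds for
every coupling $F(t,x,g(t))$ that is $L$-Lipschitz in $g(t)\in L_1(M)$.

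Let $\ka_1=1$ and, for $\be<1$,
\begin{equation}
\label{kappa}
\ka_{\be}=\sup_{\|a\|_{L_2(0,1)}=1}\int_0^1\left(\int_t^1\frac{(s-t)^{\be-1}}{\Ga(\be)}a(s)\,ds\right)^2
\frac{t^{-\be}\,dt}{\Ga(1-\be)} .
\end{equation}
Our main result (Theorems \ref{thuniq} and \ref{thnon}) is that, on any given closed connected manifold, all
systems \eqref{sys} with given constants $\La,L>0$ have a unique mild solution if and only if
\begin{equation}
\label{threshold}
\La L\,T^{\be}\le \frac{2}{\ka_{\be}} .
\end{equation}
The dimension, the curvature, the data $Y,Z$ and the bound for $H_p$ play no role. For non-convex (Isaacs)
Hamiltonians and general bounded Lipschitz feedbacks we obtain a sufficient condition for uniqueness that is
also free of the geometry (Theorem \ref{thisaacs}).

In \cite{KT} the drift enters the forward equation as $h\cdot\nabla g$. For that system we show
(Theorem \ref{thnondiv}) that, for every $T>0$, three solutions can coexist for a suitable metric on the
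three-dimensional torus, although the Lipschitz constants and the norms of the data are at most $2$.
So the dependence of $T_0$ on the metric cannot be removed from the theorem of \cite{KT} as it stands.

\begin{remark}
The backward equation is printed in \cite{KT} with $-\De$. We use the sign that makes it the time reversal
of a well-posed forward problem. Note also that the coupling in \cite{KT} is Lipschitz for the supremum
norm in time. This condition and \eqref{semimon} do not imply each other, and we do not claim
\eqref{threshold} for that class, nor for terminal payoffs depending on $g(T)$.
\end{remark}

Sections \ref{secmild} and \ref{seceig} collect preliminary facts on mild solutions and on the eigenvalue
problem \eqref{kappa}. Section \ref{secenergy} contains the main tool, an energy estimate for linear backward
equations with the best constant, and its consequence for forward equations. Uniqueness is proved in
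Section \ref{secuniq} and the matching examples are built in Section \ref{secnon}. The non-divergence form is
treated in Section \ref{secnondiv}.

For $\be=1$, uniqueness under monotonicity is due to Lasry and Lions \cite{LL}, whose duality identity we use.
Bardi and Fischer \cite{BF} proved uniqueness for small $T$ and gave examples with smooth $H$ and several
solutions for large $T$, without matching the two ranges. Cirant and Porretta \cite{CP} allow a failure of
monotonicity that is small in terms of the supremum norms of $g$ and $\nabla f$. In \cite{CCDE} the long-time
behavior is studied for couplings whose Lipschitz constant, for instance in total variation, is small compared
with the mixing rate of the dynamics. Hajek and Livesay \cite{HL} relate the critical horizon of a particular
two-state game to an eigenvalue of its linearization. Time-fractional games were introduced in \cite{CDM} and
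studied in \cite{TC,CDT}, with uniqueness under monotonicity; the system of \cite{CDT} has the form \eqref{sys}
on a flat torus. We know of no earlier sharp horizon in the fractional case. For $\be=1$ our stability
estimate for the forward equation is essentially the known bound by relative entropy and Pinsker's inequality,
see \cite{BRS}. For $\be<1$ a different argument is needed, see Remark \ref{rementropy}.

\section{Preliminaries on mild solutions and duality}
\label{secmild}

Throughout, $M$ is a smooth compact connected Riemannian manifold of positive dimension without boundary,
$dv$ is its volume, and vectors are identified with covectors. We put $Q=[0,T]\times M$, and write $(\cdot,\cdot)$
for the pairing by integration over $M$, $\iint$ for the integral over $Q$, and $\|\cdot\|_2$ for the norm of
$L_2(0,T)$. Let $\PC\subset L_1(M)$ be the set of probability densities, $X=C([0,T],C^1(M))$, and let $\TC$ be the
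space of smooth functions on $Q$ that vanish for $t$ near $T$. Functions of time are extended by zero to $t>T$.

We abbreviate $D=D^{\be}_{T-*}$ and set
\[
Ia(t)=\int_t^T\frac{(s-t)^{\be-1}}{\Ga(\be)}a(s)\,ds,\qquad
\rho(dt)=\frac{t^{-\be}\,dt}{\Ga(1-\be)},
\]
where $\rho$ is the Dirac mass at $0$ if $\be=1$. For $\be<1$ and $w(T)=0$,
\begin{equation}
\label{marchaud}
Dw(t)=\int_0^{\infty}\big(w(t)-w(t+z)\big)\,\nu(dz),\qquad \nu(dz)=\frac{\be z^{-1-\be}\,dz}{\Ga(1-\be)} .
\end{equation}

As in \cite{Ko,KT}, mild solutions are defined through the Zolotarev-Pollard formula for the Mittag-Leffler
function, $E_{\be}(s)=\int e^{s\xi}\pi_{\be}(d\xi)$. Here $\pi_{\be}$ is a probability measure on $(0,\infty)$
with finite moments of all positive orders, and $\pi_1$ is the Dirac mass at $1$. Let
\[
S(t)=\int e^{\xi t^{\be}\De}\pi_{\be}(d\xi),\qquad
P(t)=\be t^{\be-1}\int \xi\, e^{\xi t^{\be}\De}\pi_{\be}(d\xi),
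\]
\[
G\phi(t)=\int_t^TP(s-t)\phi(s)\,ds .
\]
The following standard facts are checked on eigenfunctions of $\De$ by the Laplace transform:
$S(t)=\int_{[0,t)}P(t-s)\rho(ds)$ for $t>0$; $Ga=Ia$ if $a$ depends only on $t$; and $G$ and $D-\De$ are mutually
inverse on $\TC$.

The heat semigroup is bounded and strongly continuous in $C^1(M)$ and in $L_1(M)$. Its norm from $L_{\infty}$ to
$C^1$, and from the Sobolev space $H^k$ to $H^{k+1}$, is at most $C(1+t^{-1/2})$. Hence, for $t\le T$,
\begin{equation}
\label{smoothing}
\|P(t)\|_{L_{\infty}\to C^1}+\|P(t)\|_{H^k\to H^{k+1}}+\|P(t)\dv\|_{L_1\to L_1}\le Ct^{\be/2-1},
\end{equation}
the last bound being dual to the first. The constant depends on $M$, and we use \eqref{smoothing} only for
qualitative purposes.

\begin{lemma}
\label{lemback}
Let $H(t,x,p)$ be measurable, uniformly Lipschitz in $p$ and bounded at $p=0$. Let $Z\in C^1(M)$ and
$\phi\in L_{\infty}(Q)$.

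(i) The mild backward equation
\begin{equation}
\label{mildback}
f=S(T-\cdot)Z+G\big(H(\cdot,\nabla f)+\phi\big)
\end{equation}
has a unique solution $f\in X$, which is a Lipschitz function of $\phi$. Suppose that $\phi_n\to\phi$
weakly$^*$, and that $H_n$ satisfy the assumptions with common constants and converge to $H$ for almost all
$(t,x)$ and all $p$. Then the corresponding solutions converge to $f$ in $X$.

(ii) Let $w[B,\phi]$ denote the solution for $Z=0$ and $H=B(t,x)\cdot p$, with $B$ a bounded measurable vector
field. If $B$ is smooth and $\phi\in\TC$, then $w=w[B,\phi]\in\TC$ and $(D-\De-B\cdot\nabla)w=\phi$.

(iii) If $\phi(t,x)\le a(t)$ with $a\in L_{\infty}(0,T)$, then $w[B,\phi]\le Ia$.
\end{lemma}

\begin{proof}
(i) Cut off the small values of $s-t$ and of $\xi$ in the definition of $G$ by continuous factors.
By the heat semigroup bound, this approximates $G$ in the norm of operators $L_{\infty}(Q)\to X$. The
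approximating operators have kernels that are continuous on $Q\times Q$ together with their spatial gradients.
So $G$ maps weakly$^*$ convergent sequences to convergent sequences in $X$.

By \eqref{smoothing}, the right side of \eqref{mildback} is a contraction for the norm
$\sup_te^{-\lambda(T-t)}\|f(t)\|_{C^1}$ when $\lambda$ is large. This gives existence, uniqueness and the estimate
\[
\|f_n-f\|_X\le C\big\|G\big(H_n(\cdot,\nabla f)-H(\cdot,\nabla f)+\phi_n-\phi\big)\big\|_X,
\]
from which the other claims follow.

(ii) Let $\phi$ vanish for $t\ge T'$, where $T'<T$. On such functions $G$ commutes with $\pa_t$. So the same
contraction argument works, for every $k$, in the space of elements of $C^k([0,T],H^k)$ vanishing for $t\ge T'$.

(iii) Since $w[B,a]=Ia$, we may assume $a=0$. By (i) we may also assume that $B$ is smooth and $\phi\in\TC$.
For $\be=1$ the claim is the classical maximum principle. For $\be<1$, at a point of positive maximum of $w$ we
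would have $Dw>0$, $\nabla w=0$ and $\De w\le0$, contradicting $\phi\le0$.
\end{proof}

\begin{lemma}
\label{lemforw}
For $Y\in\PC$ and a bounded measurable vector field $b$, the mild forward equation
\begin{equation}
\label{mildforw}
g(t)=S(t)Y-\int_0^tP(t-s)\dv\big(b(s)g(s)\big)\,ds
\end{equation}
has a unique solution $g=g[b,Y]$ in $C([0,T],L_1(M))$. It depends continuously on $b\in L_{\infty}$ and takes
values in $\PC$. If $w=G\phi$ with $\phi\in L_{\infty}(Q)$, then
\begin{equation}
\label{duality}
\iint g\,(\phi-b\cdot\nabla w)=\int (Y,w(t))\,\rho(dt).
\end{equation}
In particular, \eqref{duality} holds for $w\in\TC$ and $\phi=(D-\De)w$.
\end{lemma}

\begin{proof}
Well-posedness follows by contraction from \eqref{smoothing}, and integrating \eqref{mildforw} over $M$ shows
that the mass is $1$. Pairing \eqref{mildforw} with $\phi$ and expressing $S$ through $P$ and $\rho$ gives
\eqref{duality}. For $w=w[b,\phi]$ this identity becomes $\iint g\phi=\int(Y,w)\,d\rho$. The right side is
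nonnegative for $\phi\ge0$ by Lemma \ref{lemback}(iii), so $g\ge0$.
\end{proof}

A \emph{mild solution} of \eqref{sys} is a pair $(g,f)\in C([0,T],\PC)\times X$ such that
$g=g[H_p(\cdot,\nabla f),Y]$ and $f$ solves \eqref{mildback} with $\phi=F[g]$.

\section{Preliminaries on the eigenvalue problem}
\label{seceig}

Put
\begin{equation}
\label{tau}
\tau=\left(\ka_{\be}T^{\be}/2\right)^{1/2},
\end{equation}
so that \eqref{threshold} reads $\La L\tau^2\le1$. By scaling, $2\tau^2$ is the norm of the nonnegative
quadratic form $\int(Ia)^2d\rho$ on $L_2(0,T)$. Let $\KC$ be the operator of this form. For $\be=1$ it is
$\KC a=\int_0^Ta\,dt$. For $\be<1$ it averages $Ia$ over the generalized arcsine law:
\begin{equation}
\label{arcsine}
\KC a(t)=\int_0^t\frac{(t-r)^{\be-1}}{\Ga(\be)}Ia(r)\,\rho(dr)
=\frac{\sin\pi\be}{\pi}\int_0^1\frac{Ia(t\xi)\,d\xi}{\xi^{\be}(1-\xi)^{1-\be}} .
\end{equation}

\begin{lemma}
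\label{lemeig}
The number $\ka_{\be}$ is finite, and there is a continuous, strictly positive function $\om$ on $[0,T]$ with
$\KC\om=2\tau^2\om$ such that $U=I\om$ is nonincreasing and $DU=\om$ almost everywhere. Moreover, if
$r=r(t)\in\TC$ and $R=Ir$, then
\begin{equation}
\label{URint}
\int_0^TD(UR)\,dt=2\tau^2\int_0^T\om r\,dt .
\end{equation}
\end{lemma}

\begin{proof}
For $\be=1$ take $\om=1$. Let $\be<1$. The symmetric kernel of $\KC$ is, for $s<t$,
\[
k(s,t)=\frac{1}{\Ga(\be)^2}\int_0^s(s-r)^{\be-1}(t-r)^{\be-1}\rho(dr).
\]
Since $\int_0^s(s-r)^{\be-1}\rho(dr)=\Ga(\be)$, we have $T^{\be-1}\le\Ga(\be)k(s,t)\le|t-s|^{\be-1}$.
So $\KC$ is compact and some power of it has a bounded kernel.

If $a$ maximizes the form on the unit sphere, so does $|a|$. Hence the projection of the constant $1$ on the top
eigenspace, $\om=\lim_n(2\tau^2)^{-n}\KC^n1$, is not zero. The operator $I$ preserves the cone of nonnegative
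nonincreasing functions, because $Ia$ is a positive combination of the shifts $a(\cdot+z)$, $z>0$.
By \eqref{arcsine} the same is true for $\KC$, so $\om$ and $U$ lie in this cone. The kernel bounds show that
$\om$ is bounded and bounded away from zero. Then $U$ is continuous, and so is $\om$ by \eqref{arcsine}.

If $W$ has bounded variation and vanishes for $t\ge T$, then \eqref{marchaud} and Fubini's theorem give
\[
\int_s^TDW\,dt=\int_0^{\infty}\!\int_s^{s+z}W(t)\,dt\,\nu(dz)=\int W(s+t)\,\rho(dt).
\]
For $W=U$ the right side is $\int_s^T\om\,dt$, whence $DU=\om$. For $W=UR$ and $s=0$ it is
$\int_0^T(\KC\om)r\,dt$, whence \eqref{URint}.
\end{proof}

\begin{remark}
One has
\[
\frac{\Ga(1+2\be)}{\Ga(2+\be)\Ga(1+\be)^2}\le\ka_{\be}\le\frac{1}{\Ga(1+\be)},
\]
and the second inequality is strict for $\be<1$. For the first take $a=1$ in \eqref{kappa}. For the second take
$T=1$ and integrate against $\om$ the inequality $\KC1\le1/\Ga(1+\be)$, which is strict for $\be<1$ and $t>0$.
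\end{remark}

\section{Sharp estimates for linear fractional equations}
\label{secenergy}

For a curve $g$ in $\PC$ and a vector field $q$ on $Q$ we write $\|q\|_g^2=\iint g|q|^2$. The next theorem takes
the place of the smoothing property. It bounds the gradient only in the mean with respect to the population,
but its constant depends neither on $M$ nor on the drift. The use of the principal eigenfunction as a weight is in
the spirit of the Schur test and of ground state representations, see \cite{FS}.

\begin{theorem}
\label{thenergy}
Let $b,B$ be bounded measurable vector fields, $Y\in\PC$, and $|\phi(t,x)|\le a(t)$ with $a\in L_{\infty}(0,T)$.
Then $g=g[b,Y]$ and $w=w[B,\phi]$ satisfy
\begin{equation}
\label{energy}
\|\nabla w\|_g^2\le\tau^2\|a\|_2^2+\iint g\,w\,(B-b)\cdot\nabla w .
\end{equation}
If $B=b$ and $\|a\|_2>0$, then $\|\nabla w\|_g<\tau\|a\|_2$.
\end{theorem}

\begin{proof}
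Let $\om,U$ be as in Lemma \ref{lemeig}, and put $\de=(\om|w|-Ua)^2/(\om U)$ for $t<T$. We shall prove
\begin{equation}
\label{energy1}
2\|\nabla w\|_g^2+\iint g\,\de\le2\tau^2\|a\|_2^2+2\iint g\,w\,(B-b)\cdot\nabla w .
\end{equation}

\emph{Step 1.} Assume that $B$ is smooth, $\phi\in\TC$ and $a=\sqrt{\om r}$ with $0\le r=r(t)\in\TC$. Put $R=Ir$.
By Lemma \ref{lemback} and the Cauchy-Schwarz inequality, $w\in\TC$ and
\begin{equation}
\label{wUR}
w^2\le(Ia)^2\le UR .
\end{equation}
Let the superscript $z$ denote the value at time $t+z$. By \eqref{marchaud}, $D(w^2)=2wDw-\Xi$, where
$\Xi=\int(w-w^z)^2\nu(dz)$ for $\be<1$ and $\Xi=0$ for $\be=1$. Therefore
\begin{equation}
\label{square}
(D-\De-b\cdot\nabla)w^2=2w\phi-\Xi-2|\nabla w|^2+2w(B-b)\cdot\nabla w .
\end{equation}
We claim that, almost everywhere,
\begin{equation}
\label{pointwise}
2w\phi-\Xi+\de\le D(UR).
\end{equation}
We have $2w\phi+\de\le2|w|a+\de=\om w^2/U+Ur$. For $\be=1$ this is at most $\om R+Ur=D(UR)$ by \eqref{wUR}.
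For $\be<1$,
\[
\om=\int(U-U^z)\,\nu(dz),\qquad D(UR)=Ur+\int(U-U^z)R^z\,\nu(dz),
\]
so it is enough to show that, for every $z>0$,
\begin{equation}
\label{jump}
(U-U^z)\,\frac{w^2}{U}\le(w-w^z)^2+(U-U^z)R^z .
\end{equation}
Here $U-U^z\ge0$, and we may assume $U-U^z>0$. By \eqref{wUR} at time $t+z$ and the Cauchy-Schwarz inequality,
\[
w^2\le\left(|w-w^z|+\sqrt{U^zR^z}\right)^2
\le\big((U-U^z)+U^z\big)\left(\frac{(w-w^z)^2}{U-U^z}+R^z\right).
\]
This is \eqref{jump}, and \eqref{pointwise} is proved.

Now integrate \eqref{square} against $g$. By \eqref{duality} the left side gives $\int(Y,w^2)\,d\rho\ge0$.
Since $g(t)$ has mass one, \eqref{URint} gives $\iint gD(UR)=2\tau^2\|a\|_2^2$. Together with
\eqref{pointwise} this yields \eqref{energy1}.

\emph{Step 2.} In the general case write $\phi=a\sigma$ with $|\sigma|\le1$. Choose smooth $B_n$, smooth
$\sigma_n$ with $|\sigma_n|\le1$, and $0\le\al_n(t)\in\TC$, converging boundedly and almost everywhere to $B$,
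$\sigma$ and $a$. Choose smooth $\om_n$ with $0<\om_n\le\om$ converging uniformly to $\om$. Step 1 applies to $B_n$,
$\phi_n=\al_n\sigma_n$ and $r_n=\al_n^2/\om_n$. By Lemma \ref{lemback}(i), $w[B_n,\phi_n]\to w$ in $X$, and
\eqref{energy1} follows by Fatou's lemma.

\emph{Step 3.} Suppose $B=b$ and $\|\nabla w\|_g=\tau\|a\|_2$. Then $\de=0$ almost everywhere on $\{g>0\}$. So, for
almost every $t$, the function $w(t,\cdot)$ takes only the values $\pm U(t)a(t)/\om(t)$ almost everywhere on
$\{g(t)>0\}$. The gradient of a $C^1$ function vanishes almost everywhere on each level set. Hence
$\|\nabla w\|_g=0$, and so $\|a\|_2=0$.
\end{proof}

For two curves in $\PC$ let
\[
N(g_1,g_2)=\left(\int_0^T\|g_1(t)-g_2(t)\|_{L_1(M)}^2\,dt\right)^{1/2}.
\]

\begin{theorem}
\label{thstab}
Let $g_i=g[b_i,Y]$, $i=1,2$, with bounded measurable $b_i$ and the same $Y\in\PC$, and let
$\bar g=(g_1+g_2)/2$. If $g_1\ne g_2$, then
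\begin{equation}
\label{stab}
N(g_1,g_2)<\tau\,\|b_1-b_2\|_{\bar g}.
\end{equation}
\end{theorem}

\begin{proof}
Averaging the two forward equations shows that $\bar g=g[\bar b,Y]$ with
\begin{equation}
\label{bbar}
\bar b=\frac{g_1b_1+g_2b_2}{g_1+g_2},
\end{equation}
fractions being zero where $g_1+g_2=0$. Put $a(t)=\|g_1(t)-g_2(t)\|_{L_1(M)}$, so that $\|a\|_2=N=N(g_1,g_2)$.
Let $\phi=a\,\mathrm{sign}(g_1-g_2)$ and $w=w[\bar b,\phi]$. By \eqref{duality},
\[
\iint g_i\big(\phi+(\bar b-b_i)\cdot\nabla w\big)=\int(Y,w)\,d\rho,\qquad i=1,2 .
\]
Subtracting, and using $2g_1g_2/(g_1+g_2)\le\bar g$, we get
\[
N^2=\iint(g_1-g_2)\phi=\iint\frac{2g_1g_2}{g_1+g_2}\,(b_1-b_2)\cdot\nabla w
\le\|b_1-b_2\|_{\bar g}\|\nabla w\|_{\bar g}.
\]
It remains to note that $\|\nabla w\|_{\bar g}<\tau N$ by Theorem \ref{thenergy}.
\end{proof}

\begin{remark}
\label{rementropy}
Formally, the entropy argument of \cite{BRS} can be combined with the convexity inequality for the fractional
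derivative, as in \cite{KZ}. This leads to \eqref{stab} with $1/\Ga(1+\be)$ in place of $\ka_{\be}$, which is
strictly weaker for $\be<1$. The convexity inequality discards the dissipation caused by the memory. In the
proof above this dissipation is the term $\Xi$, and it is used in \eqref{jump}.
\end{remark}

\section{Forward-backward systems up to the critical horizon}
\label{secuniq}

The class of systems \eqref{sys} with constants $\La,L>0$ is defined as follows.

\medskip
Conditions (C):

(i) $H$ and $H_p$ are continuous on $[0,T]\times T^*M$, $H$ is convex in $p$, $H_p$ is bounded, and
$|H_p(t,x,p)-H_p(t,x,q)|\le\La|p-q|$.

(ii) $F:C([0,T],\PC)\to C(Q)$ is continuous, bounded and satisfies \eqref{semimon}. It may be anticipating.

(iii) $Y\in\PC$ and $Z\in C^1(M)$.

\medskip
We often omit the arguments $t,x$. By a standard property of convex functions with Lipschitz gradient
(\cite[Theorem 2.1.5]{Ne}), condition (i) implies
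\begin{equation}
\label{bregman}
\BC(q,p):=H(q)-H(p)-H_p(p)\cdot(q-p)\ge\frac{1}{2\La}|H_p(q)-H_p(p)|^2 .
\end{equation}

\begin{theorem}
\label{thuniq}
Let $\be\in(0,1]$ and let conditions (C) hold. Then system \eqref{sys} has a mild solution. If
$\La LT^{\be}\le2/\ka_{\be}$, this solution is unique.
\end{theorem}

\begin{proof}
Given $\tilde f\in X$, let $g=g[H_p(\nabla\tilde f),Y]$ and let $\Psi(\tilde f)$ solve \eqref{mildback} with
$\phi=F[g]$. The mapping $\Psi:X\to X$ is continuous. Its range is relatively compact by
Lemma \ref{lemback}(i), because $F$ is bounded. Schauder's theorem gives a fixed point, hence a mild solution.

Let $(g_i,f_i)$, $i=1,2$, be mild solutions and $b_i=H_p(\nabla f_i)$. Then
\[
w=f_1-f_2=G\big(H(\nabla f_1)-H(\nabla f_2)+F[g_1]-F[g_2]\big).
\]
Write \eqref{duality} for this $w$ with $g_1$ and with $g_2$, and subtract. The result is the Lasry-Lions identity
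\[
\iint(F[g_1]-F[g_2])(g_1-g_2)=\iint\big(g_1\BC(\nabla f_2,\nabla f_1)+g_2\BC(\nabla f_1,\nabla f_2)\big).
\]
If $g_1\ne g_2$, then \eqref{semimon}, \eqref{bregman} and Theorem \ref{thstab} give
\[
L\,N(g_1,g_2)^2\ge\frac{1}{\La}\|b_1-b_2\|_{\bar g}^2>\frac{N(g_1,g_2)^2}{\La\tau^2},
\]
that is, $\La L\tau^2>1$. So $g_1=g_2$ under \eqref{threshold}, and then $f_1=f_2$ by Lemma \ref{lemback}(i).
\end{proof}

In \cite{KT} the Hamiltonian need not be convex and the feedback need not be $H_p$. Consider accordingly the system
\begin{equation}
\label{sysgen}
\left\{
\begin{aligned}
& D^{\be}_{0+*}g=\De g-\dv\big(g\,h(t,x,\nabla f,g(t))\big), && g(0)=Y\in\PC,\\
& D^{\be}_{T-*}f=\De f+H(t,x,\nabla f,g(\cdot)), && f(T)=Z\in C^1(M),
\end{aligned}
\right.
\end{equation}
with mild solutions defined in the same way.

\begin{theorem}
\label{thisaacs}
Let $h$ and $H$ be continuous. Let $|h|\le K$, and let $h$ be $\La$-Lipschitz in $p$ and $L_h$-Lipschitz in
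$g(t)\in L_1(M)$. Let $H$ be $K$-Lipschitz in $p$, and suppose that for any $g_1,g_2\in C([0,T],\PC)$ there is
$a\in L_{\infty}(0,T)$ with
\[
|H(t,x,p,g_1)-H(t,x,p,g_2)|\le a(t),\qquad\|a\|_2\le L\,N(g_1,g_2).
\]
Then \eqref{sysgen} has at most one mild solution, provided that, with $\tau$ given by \eqref{tau},
\begin{equation}
\label{isaacs}
\La L\tau\left(\tau+\frac{2KT^{\be}}{\Ga(1+\be)}\right)+L_h\tau\le1 .
\end{equation}
\end{theorem}

\begin{proof}
Take two solutions, with drifts $b_1,b_2$, and put $N=N(g_1,g_2)$ and $w=f_1-f_2$. There is a measurable field $B$
with $|B|\le K$ and $B\cdot\nabla w=H(\nabla f_1,g_1)-H(\nabla f_2,g_1)$. So $w=w[B,\phi]$ with $|\phi|\le a$, and
$|w|\le Ia$. The drift \eqref{bbar} of $\bar g$ is also bounded by $K$. By \eqref{energy}, the number
$E=\|\nabla w\|_{\bar g}$ satisfies $E^2\le\tau^2\|a\|_2^2+2K\|Ia\|_2E$. Hence, by Young's convolution inequality,
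\[
E\le\tau\|a\|_2+2K\|Ia\|_2\le\left(\tau+\frac{2KT^{\be}}{\Ga(1+\be)}\right)LN .
\]
If $N>0$, then Theorem \ref{thstab} gives $N<\tau(\La E+L_hN)$, contradicting \eqref{isaacs}. So $N=0$, and then
$a=0$ and $w=0$.
\end{proof}

\section{Forward-backward systems beyond the critical horizon}
\label{secnon}

In the extremal systems the population starts on a strongly repelling hypersurface. Each agent falls to one
side of it and stays there, and is rewarded for being on the same side as the others. The next lemma shows that
in this situation the constant of Theorem \ref{thenergy} is approached.

\begin{lemma}
\label{lemsharp}
For each $n$ let a manifold $M_n$, a smooth time-independent vector field $B_n$, smooth functions $\psi_n,W_n$
and a probability density $Y_n$ on $M_n$ be given. Put $A_n=\De+B_n\cdot\nabla$. Assume that
$(Y_n,\psi_n^2)\to0$ and, with constants $c,C>0$ independent of $n$,
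\begin{equation}
\label{repel}
0\le1-\psi_n^2\le W_n\le1,\qquad|A_n\psi_n|\le C/n,\qquad A_nW_n\le C-cn^2W_n .
\end{equation}
Then for every $a=a(t)\in\TC$ the functions $g_n=g[B_n,Y_n]$ and $w_n=w[B_n,a\psi_n]$ satisfy
\[
\lim_{n\to\infty}2\|\nabla w_n\|_{g_n}^2=\int(Ia)^2d\rho .
\]
\end{lemma}

\begin{proof}
Let $a$ vanish for $t\ge T'$, where $T'<T$. Take $0\le\eta(t)\in\TC$ equal to $1$ on $[0,T']$.
Identity \eqref{duality} for $\eta W_n$ reads
\[
\iint g_n(W_nD\eta-\eta A_nW_n)=(Y_n,W_n)\int\eta\,d\rho .
\]
By \eqref{repel} it follows that $n^2\iint\eta g_nW_n$ is bounded. Hence
\begin{equation}
\label{escape}
\int_0^{T'}(g_n(t),1-\psi_n^2)\,dt\to0 .
\end{equation}
Put $R=Ia\in\TC$. Identity \eqref{duality} for $R^2(1-\psi_n^2)$ reads
\[
\iint g_n\Big((1-\psi_n^2)D(R^2)+2R^2\psi_nA_n\psi_n+2R^2|\nabla\psi_n|^2\Big)=(Y_n,1-\psi_n^2)\int R^2d\rho .
\]
The function $D(R^2)$ is bounded and vanishes for $t\ge T'$. So the first two terms on the left tend to zero,
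by \eqref{escape} and \eqref{repel}, and $2\|R\nabla\psi_n\|_{g_n}^2\to\int R^2d\rho$.
Finally, $(D-A_n)(R\psi_n)=a\psi_n-RA_n\psi_n$, so that $w_n-R\psi_n=w[B_n,RA_n\psi_n]$.
Theorem \ref{thenergy} gives $\|\nabla w_n-R\nabla\psi_n\|_{g_n}=O(1/n)$.
\end{proof}

For $\ep>0$ consider the Hamiltonian of drift control with quadratic cost and a compact control set,
\[
H_0(p)=\max_{|u|\le\ep}\left(u\cdot p-\frac{|u|^2}{2\La}\right).
\]
It is convex and equals $\La|p|^2/2$ for $|p|\le\ep/\La$. Its gradient is the projection of $\La p$ on the ball of
radius $\ep$, so it is bounded by $\ep$ and $\La$-Lipschitz.

\begin{theorem}
\label{thnon}
Let $\be\in(0,1]$, let $\La,L,T>0$ satisfy $\La LT^{\be}>2/\ka_{\be}$, and let $\ep>0$.

(i) On every compact connected Riemannian manifold of positive dimension without boundary there is a system
\eqref{sys} satisfying conditions (C) and having at least two mild solutions. In this system $Z=0$,
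$H=H_0(p)+B(x)\cdot p$, the density $Y$ and the field $B$ are smooth, and the coupling has the form $F(t,x,g(t))$
and is $L$-Lipschitz in $g(t)\in L_1(M)$.

(ii) On the two-dimensional torus there are a smooth metric, a smooth $Y\in\PC$ and a smooth function $\psi$ with
$|\psi|\le1$ such that system \eqref{sys} with
\[
H=H_0(p),\qquad F[g](t,x)=L\psi(x)\int_M\psi\,g(t)\,dv,\qquad Z=0
\]
has at least three mild solutions.
\end{theorem}

\begin{proof}
\emph{Step 1: the repelling field.} Take a smooth function $\zeta$ on $M$ that attains $0$ and has it as a regular
value. Then $c=\min(|\nabla\zeta|^2+\zeta^2)>0$. Put
\[
q=\frac{\De\zeta}{|\nabla\zeta|^2+\zeta^2},\qquad B_n=(2n^2\zeta-q)\nabla\zeta,\qquad z=n\zeta .
\]
Since $\De\zeta-q|\nabla\zeta|^2=q\zeta^2$, every smooth function $\Phi$ on $\R$ satisfies
\begin{equation}
\label{An}
A_n\Phi(z)=n^2|\nabla\zeta|^2\big(\Phi''(z)+2z\Phi'(z)\big)+\frac{q}{n}z^2\Phi'(z).
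\end{equation}
Let
\[
\psi_n=\erf z=\frac{2}{\sqrt\pi}\int_0^ze^{-s^2}ds,\qquad W_n=e^{-z^2}.
\]
For $\Phi=\erf$ the bracket in \eqref{An} vanishes, so $|A_n\psi_n|\le C/n$. For $\Phi=e^{-z^2}$ it equals $-2\Phi$.
Since $n^2|\nabla\zeta|^2\ge cn^2-z^2$, we get $A_nW_n\le C-2cn^2W_n$. Comparing the Gaussian integrals over a
square and over its inscribed disc gives $(\erf z)^2\ge1-e^{-z^2}$. Thus \eqref{repel} holds. Let $Y_n$ be any
smooth probability density supported in $\{|\zeta|<n^{-2}\}$. Then $(Y_n,\psi_n^2)\to0$.

Since $\La L\tau^2>1$, there is $a=a(t)\in\TC$ with $\La L\int(Ia)^2d\rho>2\|a\|_2^2$. By Lemma \ref{lemsharp} we can
fix $n$, and drop it from the notation, so that $g^0=g[B,Y]$ and $w=w[B,a\psi]$ satisfy
\begin{equation}
\label{unstable}
\La L\|\nabla w\|_{g^0}^2>\|a\|_2^2 .
\end{equation}

\emph{Step 2: reduction to a function of time.} Let
\[
H=H_0(p)+B\cdot p,\qquad F[g](t,x)=L\psi(x)\,(g(t)-g^0(t),\psi),\qquad Z=0 .
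\]
Conditions (C) hold because $|\psi|\le1$, and $(g^0,0)$ is a mild solution. For $\al\in L_{\infty}(0,T)$ let
$f^{\al}$ solve \eqref{mildback} with $\phi=\al\psi$, and put
\[
g^{\al}=g[H_p(\nabla f^{\al}),Y],\qquad m^{\al}(t)=(g^{\al}(t)-g^0(t),\psi)\in[-2,2].
\]
If $\al=Lm^{\al}$, then $(g^{\al},f^{\al})$ is a mild solution, and it differs from $(g^0,0)$ when $\al\ne0$.

\emph{Step 3: a second solution.} We use the potential structure of the game; for a similar use when $\be=1$ see
\cite{BC}. Define
\[
\VC(\al)=\int(Y,f^{\al})\,d\rho-\int_0^T\al\,(g^0,\psi)\,dt,\qquad J(\al)=\VC(\al)-\frac{\|\al\|_2^2}{2L}.
\]
Identity \eqref{duality} for $g^{\al}$ and $f^{\ga}-f^{\al}$ gives
\begin{equation}
\label{subgrad}
\VC(\ga)-\VC(\al)=\int_0^T(\ga-\al)m^{\al}\,dt+\iint g^{\al}\BC(\nabla f^{\ga},\nabla f^{\al}).
\end{equation}
By Lemma \ref{lemback}(i), $\VC$ is sequentially weakly$^*$ continuous, so $J$ is sequentially weakly$^*$ upper
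semicontinuous. Hence $J$ attains its maximum over the ball $\{|\al|\le2L\}$ of $L_{\infty}(0,T)$ at some $\al$.
The function $\ga=Lm^{\al}$ lies in this ball, and \eqref{subgrad} with $\BC\ge0$ gives
\[
0\ge J(\ga)-J(\al)\ge\frac{1}{2L}\|\ga-\al\|_2^2 .
\]
So $\al=Lm^{\al}$.

It remains to exclude $\al=0$. We have $J(0)=0$, and \eqref{subgrad} at the point $0$ gives
$\VC(\ga)=\iint g^0H_0(\nabla f^{\ga})$. As $s\to0$ we have $\|f^{sa}\|_X=O(s)$, and therefore
\[
f^{sa}=w\big[B,\,sa\psi+H_0(\nabla f^{sa})\big]=sw+O(s^2)\quad\text{in }X .
\]
Consequently
\[
J(sa)=\frac{s^2}{2L}\left(\La L\|\nabla w\|_{g^0}^2-\|a\|_2^2\right)+O(s^3),
\]
which is positive for small $s>0$ by \eqref{unstable}. So $0$ is not a maximizer, and (i) is proved.

\emph{Step 4: replacing the field by the metric.} On the torus with coordinates $x\in\R/2\pi\Z$, $y\in\R/\Z$ take
the metrics
\[
dx^2+e^{2V_n(x)}dy^2,\qquad V_n(x)=(n^2+\tfrac12)\sin^2x .
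\]
On functions of $x$ the Laplace-Beltrami operator is $\pa_x^2+V_n'\pa_x$. It satisfies \eqref{An} with
$\zeta=\sin x$ and $q=-\sin x$. So the rest of Step 1, and Steps 2 and 3, apply with $B_n=0$.

Choose $Y_n$ invariant under the isometry $x\mapsto-x$. Then $g^0$ is even and $\psi$ is odd, so $(g^0(t),\psi)=0$
and $F$ has the form stated in (ii). The reflection of $(g^{\al},f^{\al})$ is again a solution. The three solutions
are distinct, since for them $L(g(\cdot),\psi)$ equals $0$, $\al$ and $-\al$.
\end{proof}

\begin{remark}
Part (ii) shows that, as a bound valid for all metrics, \eqref{threshold} cannot be improved even for autonomous
systems with an arbitrarily small control set. It also shows that the term $\La L\tau^2$ in \eqref{isaacs} cannot
be multiplied by a constant smaller than $1$. Part (i) and the proof of Theorem \ref{thuniq} show that $\tau$ is the
best constant in \eqref{stab} on every manifold.
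\end{remark}

\section{Forward-backward systems in non-divergence form}
\label{secnondiv}

We end with the system of \cite[Section 10]{KT}. It is enough to consider its special case
\begin{equation}
\label{sysnondiv}
\left\{
\begin{aligned}
& D^{\be}_{0+*}g=\De g+h\big(x,u(x,\nabla f)\big)\cdot\nabla g, && g(0)=Y,\\
& D^{\be}_{T-*}f=\De f+H(t,x,g_{\ge t}), && f(T)=0,
\end{aligned}
\right.
\end{equation}
where $g_{\ge t}$ is the restriction of $g$ to $[t,T]$. The mild forward equation is now
$g(t)=S(t)Y+\int_0^tP(t-s)(h\cdot\nabla g)(s)\,ds$. Solutions are sought in $C([0,T],W_1(M))\times X$, where
$\|g\|_{W_1(M)}=\|g\|_{L_1(M)}+\|\nabla g\|_{L_1(M)}$.

\begin{theorem}
\label{thnondiv}
For every $\be\in(0,1]$ and $T>0$ there are a smooth metric on the three-dimensional torus, a smooth $Y\in\PC$ with
$\|Y\|_{W_1(M)}\le2$, and continuous $u,h,H$ with the following properties. They are bounded by $1$ and are
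$1$-Lipschitz in $p$, in $u\in[-1,1]$ and in $g\in C([0,T],L_1(M))$ respectively, and system \eqref{sysnondiv} has
at least three mild solutions.
\end{theorem}

\begin{proof}
Fix a smooth nondecreasing function $\chi$ on $\R$, equal to $0$ for $x\le0$ and to $1$ for $x\ge1$. Fix a smooth
probability density $Y_0$ with compact support in $(-\infty,0)$ and $\int|Y_0'|\,dx\le1$. For large $k$ and $\ell$,
to be chosen below, use the coordinates $x\in\R/8\ell\Z$, $y\in\R/\Z$, $\theta\in\R/2\pi\Z$ and the metric
\[
dx^2+e^{2V(x)}dy^2+d\theta^2 .
\]
Take smooth periodic functions $V(x)$ and $\zeta(x)$ with $V=k\int_0^x\chi$ and $\zeta=x$ on $[-\ell,\ell]$, and with
$|V'|\le k$, $|\zeta'|\le1$, $|\zeta''|\le1$ everywhere. Then $\De\zeta=k\chi$ on $[-\ell,\ell]$, and
$|\De\zeta|\le k+1$ everywhere.

Let $Y=Y_0(x)/2\pi$, let $\Theta$ be the projection of $\R$ on $[-1,1]$, and let $\eta(t)=(1-2t/T)_+$. Put
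\[
u=\Theta(p_{\theta}\cos\theta),\qquad h=-u\nabla\zeta,\qquad H=\eta(t)\,\Theta(\mu[g])\sin\theta,
\]
\[
\mu[g]=\frac2T\int_{T/2}^T\big((g(s),1)-1\big)\,ds .
\]
The stated bounds hold. Since $\eta$ vanishes on $[T/2,T]$, the function $H$ depends on $g$ only through $g_{\ge t}$.

Since $\De\sin\theta=-\sin\theta$, we have $G(\eta\sin\theta)=c(t)\sin\theta$, where
\[
c(t)=\int_t^T\be(s-t)^{\be-1}E_{\be}'\big(-(s-t)^{\be}\big)\eta(s)\,ds .
\]
Here $0\le c\le1-E_{\be}(-T^{\be})\le1$, and $c>0$ on $[0,T/2)$. For $\al\in[-1,1]$ let $f^{\al}=\al c(t)\sin\theta$.
The corresponding drift is $h=-\al c(t)\cos^2\theta\,\nabla\zeta$. By Lemma \ref{lemback}(i) with time reversed, the
forward equation with this drift has a solution $g^{\al}\in X\subset C([0,T],W_1(M))$, depending continuously on
$\al$. The pair $(g^{\al},f^{\al})$ solves \eqref{sysnondiv} whenever
\begin{equation}
\label{scalar}
\Theta(\mu[g^{\al}])=\al .
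\end{equation}

Integrating the mild forward equation over $M$ gives
\[
(g^{\al}(t),1)-1=-\al\int_0^t\frac{(t-s)^{\be-1}}{\Ga(\be)}\,c(s)\,
\big(\cos^2\theta,\nabla\zeta\cdot\nabla g^{\al}(s)\big)\,ds .
\]
In particular $\al=0$ solves \eqref{scalar}. The function $g^0(s)=S(s)Y$ does not depend on $\theta$, so integration
by parts yields
\[
\begin{aligned}
\lambda:=\lim_{\al\to0}\frac{\mu[g^{\al}]}{\al}
&=\frac1T\int_{T/2}^T\int_0^t\frac{(t-s)^{\be-1}}{\Ga(\be)}\,c(s)\,(S(s)Y,\De\zeta)\,ds\,dt\\
&=\int(e^{s\De}Y,\De\zeta)\,\sigma(ds).
\end{aligned}
\]
By the definition of $S$, here $\sigma$ is a finite nonzero positive measure on $(0,\infty)$ that depends only on
$\be$ and $T$.

The $x$-coordinate of the diffusion generated by $\De$ and started from $Y$ solves
$d\xi_s=V'(\xi_s)\,ds+\sqrt2\,dW_s$, where $W$ is a standard Brownian motion and $\xi_0$ has density $Y_0$. On the event
\[
|\xi_0|+ks+\sqrt2\max_{r\le s}|W_r|<\ell
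\]
the path stays in $(-\ell,\ell)$ up to time $s$, and $\xi_s\ge\xi_0+\sqrt2W_s$. For fixed $k$ and $s$ the probability
of this event tends to $1$ as $\ell\to\infty$. Since $|\De\zeta|\le k+1$, Fatou's lemma gives
\[
\liminf_{\ell\to\infty}\lambda\ge k\int\mathbf{P}\big(\xi_0+\sqrt2W_s\ge1\big)\,\sigma(ds).
\]
The last integral is positive and does not depend on $k$. Choosing first $k$ and then $\ell$, we obtain $\lambda>1$.

The continuous function $\Theta(\mu[g^{\al}])-\al$ is then positive for small $\al>0$ and nonpositive at $\al=1$. So
\eqref{scalar} has a root in $(0,1]$, and in the same way a root in $[-1,0)$. Together with $\al=0$ this gives three
distinct solutions.
\end{proof}

\begin{remark}
These coefficients satisfy the assumptions of Theorem \ref{thisaacs} with $K=\La=L=1$ and $L_h=0$. So the loss of a
horizon common to all metrics is due to the form of the forward equation, which does not conserve mass.
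\end{remark}

\end{document}
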